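\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title[The Heston process observed with small errors]{Optimal drift estimation rates for the subcritical Heston process observed with small errors, when the volatility reaches zero}
\author{Claude}
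\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a subcritical Heston process whose volatility has dimension $0<a<2$ and therefore reaches zero. The trajectory is observed on $[0,T]$ up to an arbitrary, possibly anticipating, error whose time-averaged $L^p$ norm is at most a known $\ve\le T^{-1/2}$. For $1<p<\infty$ and large $T$, we prove that the minimax rate in probability for each of the two drift intercepts is
$T^{-1/2}(\ve\sqrt T)^{(2-a)/(6-a+2a/p)}$.
For $p=\infty$ the same holds, up to a squared logarithm for the volatility intercept. The rate is attained by a lagged version of the weighted least squares estimator of du Roy de Chaumaray. For $p=2$, its weighting constant can be taken to be $(T\ve^2)^{1/3}$ whatever the parameters. The lower bound rests on a coupling, built from excursions, of two Heston processes with different dimensions.
\end{abstract}

\maketitle

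\section{Introduction}

The Heston model \cite{H} describes an asset whose instantaneous variance is itself random. The volatility $X$ and the log-price $Y$ solve
\begin{equation}\label{heston}
\begin{cases}
\mathrm{d}X_t=(a+bX_t)\dd t+2\sqrt{X_t}\dd B_t,\\
\mathrm{d}Y_t=(\alpha+\beta X_t)\dd t+2\sqrt{X_t}\,\bigl(\rho\dd B_t+\sqrt{1-\rho^2}\dd W_t\bigr),
\end{cases}
\end{equation}
where $B$ and $W$ are independent Brownian motions. The correlation $\rho\in(-1,1)$ and the initial state $(x_0,y_0)\in[0,\infty)\times\dR$ are fixed. We write $Z=(X,Y)$ and wish to estimate $\theta=(a,b,\alpha,\beta)$ in the subcritical case $b<0$.

For $a>2$, the maximum likelihood estimator is asymptotically normal with error of order $T^{-1/2}$, see \cite{BP}. Local asymptotic normality for the discretely observed volatility has recently been obtained in the same range \cite{Ning}. We deal with the case $0<a<2$, in which $X$ keeps returning to zero and $\int X_t^{-1}\dd t$ explodes at the first zero $\tau_0$.

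Two very different estimators are available there. That of Overbeck \cite{Ov} uses the limit of
$\int_0^tX_s^{-1}\dd X_s\big/\int_0^tX_s^{-1}\dd s$ as $t\uparrow\tau_0$.
By the law of large numbers for martingales this limit is exactly $a$, and replacing $\mathrm{d}X$ by $\mathrm{d}Y$ gives $\alpha$. To avoid such an impractical formula, du Roy de Chaumaray \cite{dRdC}, following Wei and Winnicki \cite{WW}, introduced the weighted least squares estimator (WLSE) with weight $1/(X_t+c)$. For fixed $c>0$, it is strongly consistent and asymptotically normal, with error of order $T^{-1/2}$. The choice of $c$ is raised in \cite[Section 7.2]{dRdC}, where simulations suggest a value that is small but not too small.

One estimator thus has no error after $\tau_0$, but reads the trajectory at infinitely small scales, while the other has the usual error. In practice, the volatility is never known exactly. Our aim is to determine how far the rate of \cite{dRdC} can be improved when the trajectory is known to a given precision. For $1\le p\le\infty$, put
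\[
\|f\|_{p,T}=\Bigl(\frac1T\int_0^T|f_t|^p\dd t\Bigr)^{1/p},\qquad \|f\|_{\infty,T}=\sup_{t\le T}|f_t|.
\]
We observe a continuous process $\wt Z=(\wt X,\wt Y)$ about which we only know that
\begin{equation}\label{obs}
\|\wt Z-Z\|_{p,T}\le\ve\quad\text{a.s.}
\end{equation}
Let $\cP_\theta$ be the set of all laws of $(Z,\wt Z)$ satisfying \eqref{heston} and \eqref{obs}. The error may depend on the whole trajectory and on extra randomness. Taking a positive part, we may assume that $\wt X\ge0$.

Stochastic integrals against $\wt Z$ are not defined, so we introduce a lag in the WLSE, equal to the weighting constant. For $0<c\le1$, let $\nabla f_t=(f_{t+c}-f_t)/c$. Let $(\check a,\check b)$ minimize
\begin{equation}\label{ls}
(u,v)\longmapsto\int_0^{T-c}\frac{(\nabla\wt X_t-u-v\wt X_t)^2}{\wt X_t+c}\dd t,
\end{equation}
and define $(\check\alpha,\check\beta)$ in the same way with $\nabla\wt Y$ in place of $\nabla\wt X$. With $\check\theta=(\check a,\check b,\check\alpha,\check\beta)$, our estimator is
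\begin{equation}\label{est}
\wh\theta=\check\theta+c\,\chi(c\check b)\,\bigl(\check a\check b,\ \check b^2,\ \check a\check\beta,\ \check b\check\beta\bigr),
\qquad \chi(z)=\frac{\log(1+z)-z}{z^2},
\end{equation}
where $\chi(0)=-1/2$. We set $\wh\theta=0$ if the minimizers are not unique or if $c\check b\le-1$. The second term removes the bias due to the lag. It is the usual reparametrization of conditional least squares, see \cite{BPS}.

Several earlier works are related to this problem. For critical branching processes with immigration, observed exactly, Lu \cite{Lu} shows that state-weighted least squares converges at a polynomial rate under strict recurrence. Our gain over $T^{-1/2}$ has the same source, namely the visits to small states. Diehl, Friz and Mai \cite{DFM} show that likelihood estimators for multidimensional diffusions can be discontinuous in the uniform norm, and restore continuity with rough paths. Condition \eqref{obs} is a pathwise analogue of the Wasserstein contamination studied for independent data by Chao and Dobriban \cite{CD}, who obtain a comparable trade-off for the bandwidth of a density estimator. We know of no previous minimax bound for square-root diffusions under \eqref{obs}.

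The main difficulty is the lower bound for $a$. Two values of $a$ give zero sets with different Hausdorff dimensions, and yet the trajectories must be coupled at a distance which is linear in $|a-a'|$. The familiar additive coupling only gives the order $|a-a'|^{1/p}$ in $L^p$. We build a suitable coupling from classical tools: the description of Bessel excursions in \cite{PPY,Pit} and L\'evy's midpoint construction. As in the generalized couplings of \cite{HMS}, part of the discrepancy is paid for in total variation and the rest by a small displacement.

Section 2 states the results and Section 3 discusses the choice of $c$. Section 4 gathers technical lemmas. The lower and upper bounds are proved in Sections 5 and 6.

\section{Main results}

Let $\Theta\subset(0,2)\times(-\infty,0)\times\dR^2$ be a product of four nondegenerate compact intervals. All constants may depend on $\Theta$, $\rho$ and $x_0$. We set
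\[
\nu=\frac a2,\qquad\gamma=1-\frac a2,\qquad\kappa=6-a+\frac{2a}p\in(4,8),
\]
and, for $T\ge1$ and $0<\ve\le T^{-1/2}$,
\[
c_*=(T\ve^2)^{2/\kappa},\qquad r=\frac{(\ve\sqrt T)^{(2-a)/\kappa}}{\sqrt T}.
\]
These quantities satisfy
\begin{equation}\label{bal}
r=(Tc_*^{-\gamma})^{-1/2}=\ve\,c_*^{-1-\nu/p}.
\end{equation}
Let $\underline r=r$ if $p<\infty$, and $\underline r=r/\log^2(e/r)$ if $p=\infty$.

\begin{thm}\label{T1}
Let $1\le p\le\infty$ and $0<\eta<1$. There is $k>0$ with the following property. Let $T\ge1$ and $0<\ve\le T^{-1/2}$. Let $\theta=(a,b,\alpha,\beta)$ and $\theta'=(a',b,\alpha',\beta)$ belong to $\Theta$, with
\[
|a-a'|\le k\,\underline r,\qquad|\alpha-\alpha'|\le k\,r.
\]
Then Heston processes $Z$ and $Z'$ with these parameters can be coupled so that
\begin{equation}\label{close}
\dP\bigl(\|Z-Z'\|_{p,T}\le\ve\bigr)\ge1-\eta.
\end{equation}
Consequently, for every estimator of $a$ based on $\wt Z$, there is a law in $\cP_\theta\cup\cP_{\theta'}$ under which its error is at least $|a-a'|/2$ with probability at least $(1-\eta)/2$. The same holds for $\alpha$, with $|\alpha-\alpha'|/2$.
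\end{thm}

\begin{thm}\label{T2}
Let $1<p\le\infty$, $0<\eta<1$ and $K\ge1$. There are $C$ and $T_0$ with the following property. Let $T\ge T_0$, $0<\ve\le T^{-1/2}$, $\theta\in\Theta$, and let $c\in[c_*/K,1]$ be deterministic. Under every law in $\cP_\theta$, with probability at least $1-\eta$,
\begin{equation}\label{up}
|\wh a-a|+|\wh\alpha-\alpha|\le C\,\frac{c^{\gamma/2}}{\sqrt T},\qquad
|\wh b-b|+|\wh\beta-\beta|\le\frac C{\sqrt T}.
\end{equation}
If moreover $\theta$ is fixed, $T\to\infty$ and $c\to0$, then
\begin{equation}\label{clt}
\sqrt T\begin{pmatrix}\wh b-b\\ \wh\beta-\beta\end{pmatrix}
\xrightarrow{\mathcal L}\mathcal N\left(0,\frac{4|b|}a\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right).
\end{equation}
\end{thm}

For $c=c_*$, the first bound in \eqref{up} is $Cr$. This leads to the following conclusion.

\begin{cor}\label{C1}
Let $1<p\le\infty$. There is a choice of $c$, depending only on $\wt X$, $T$, $\ve$ and $p$, such that as $T\to\infty$,
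\[
|\wh a-a|+|\wh\alpha-\alpha|=O_\dP(r),\qquad|\wh b-b|+|\wh\beta-\beta|=O_\dP(T^{-1/2}),
\]
uniformly over $0<\ve\le T^{-1/2}$, $\theta\in\Theta$ and $\cP_\theta$. For $p<\infty$, $r$ is the minimax rate in probability for each of $a$ and $\alpha$, whether or not the other three parameters are known. For $p=\infty$, it is the minimax rate for $\alpha$, and for $a$ up to the factor $\log^2(e/r)$. The statements on $a$ and $b$ remain true when only $\wt X$ is observed.
\end{cor}

\begin{rem}
The set $\cP_\theta$ increases with $\ve$. Hence, for $1<p\le\infty$, the pair $(a,\alpha)$ can be estimated with a uniform error $o_\dP(T^{-1/2})$ if and only if $\ve\sqrt T\to0$.
\end{rem}

\begin{rem}
We do not know whether the logarithm is needed for $p=\infty$, and we do not determine the optimal rate for $p=1$ or for $\ve\sqrt T\to\infty$. The errors built for Theorem \ref{T1} anticipate the future. The lower bound does not apply to smaller classes of errors, such as independent noise.
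\end{rem}

\section{Choice of the constant $c$}

From now on, we write
\[
N=Tc^{-\gamma},\qquad\text{so that}\qquad Nc=Tc^{\nu}.
\]
Identity \eqref{bal} has a simple interpretation. The volatility spends a fraction of order $c^\nu$ of the time below $c$. This amounts to $N$ periods of length $c$ and gives a stochastic error $N^{-1/2}$. An observation error concentrated on these periods can have size $\ve c^{-\nu/p}$, and so can change the slopes by $\ve c^{-1-\nu/p}$. The two effects balance at $c_*$.

For $p=2$ we have $\kappa=6$, so that
\[
c_*=(T\ve^2)^{1/3}.
\]
Thus the cube root of the bound on the integrated squared error is a rate-optimal weighting constant for all parameter values. For other values of $p$, a preliminary estimate of $a$ is enough.

\begin{proof}[Proof of Corollary \ref{C1}]
Let $\wh a_0$ be the estimator of $a$ obtained with $c_0=(T\ve^2)^{1/4}\in[c_*,1]$, projected on $[0,2]$. View $c_*$ as a function of $a$, and let $c$ be $c_*(\wh a_0)$ rounded down to a power of $2$. By Theorem \ref{T2}, with probability at least $1-\eta$,
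\[
|\log c_*(\wh a_0)-\log c_*(a)|\le Cc_0^{\gamma/2}\log(1/c_0)\le C'.
\]
On this event, $c$ belongs to a deterministic subset of $[c_*/K,Kc_*]\cap(0,1]$ of bounded cardinality, where $K=2e^{C'}$. Theorem \ref{T2} and a union bound give the upper bounds.

The lower bounds follow from Theorem \ref{T1} by moving one coordinate only. The values of $r$ at $a$ and at $a'$ are comparable, because $r\log(1/c_*)$ is bounded. Finally, $\wh a$ and $\wh b$ do not involve $\wt Y$.
\end{proof}

\begin{rem}
Suppose that $Z$ is observed exactly and that $(a,\alpha)$ is known. By Girsanov's formula, the Fisher information per unit time for $(b,\beta)$ tends to the inverse of the covariance in \eqref{clt}. Hence, if $\ve\sqrt T\to0$, neither the errors nor the unknown intercepts have a first-order cost for the slopes.
\end{rem}

\section{Technical Lemmas}

In Sections 4 and 5, $\|\cdot\|_q$ is the norm of $L^q(\dP)$. Estimates involving $q$ hold for every $q\ge1$, and $C$ does not depend on $q$.

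We use the following properties of squared Bessel processes \cite[Chapter XI]{RY}. We have
\begin{equation}\label{tc}
X_t=e^{bt}Q_{\phi(t)},\qquad\phi(t)=(e^{|b|t}-1)/|b|,
\end{equation}
where $Q$ is a squared Bessel process of dimension $a$ started at $x_0$. By additivity, $X$ is in law the sum of the same process started at $0$ and of an independent process $X^0$. The law of $X^0$ does not involve $a$, and $\dP(X^0_t=0)=e^{-x_0/(2\phi(t))}$. In particular, $X_t$ has the law of $(1-e^{bt})X_\infty+X_t^0$, where $X_\infty$ is an independent Gamma variable with shape $\nu$ and rate $|b|/2$. Put
\[
w_c(x)=\frac c{x+c},\qquad\psi_c=\dE[w_c(X_\infty)].
\]

\begin{lem}\label{L1}
For $0<c\le1$, $t>0$ and $T\ge1$:
\begin{enumerate}
\item[(i)] $\dE[w_c(X_t)]\le Cc^\nu(1+t^{-\nu})$;
\item[(ii)] $\bigl\|T^{-1}\int_0^Tw_c(X_t)\dd t-\psi_c\bigr\|_2\le Cc^\nu T^{-1/2}$;
\item[(iii)] $\psi_c\le Cc^\nu$ and $\psi_c\,(a/|b|+c)-c\ge c^\nu/C$.
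\end{enumerate}
\end{lem}

\begin{proof}
The function
\[
c^{-\nu}\psi_c=\frac{(|b|/2)^\nu}{\Gamma(\nu)}\int_0^\infty\frac{y^{\nu-1}e^{bcy/2}}{1+y}\dd y
\]
is bounded over all $c>0$, and extends to a positive continuous function on $\Theta\times[0,1]$. Hence $c^{-\nu}(\psi_c(a/|b|+c)-c)$ is continuous on this compact set and positive at $c=0$. It is positive for $c>0$ by Jensen's inequality, since $\dE X_\infty=a/|b|$. This proves (iii).

Let $s_t=1-e^{bt}$. For every starting point $x$,
\[
\dE_x[w_c(X_t)]\le\psi_{c/s_t}\le\min\bigl(Cc^\nu s_t^{-\nu},\ \psi_c/s_t\bigr).
\]
This gives (i), and also $\dE_x\int_0^tw_c(X_s)\dd s\le(t+C)\psi_c$ for all $x$ and $t$. Let $A=\int_0^Tw_c(X_t)\dd t$. By the Markov property,
\[
\dE A^2\le2\psi_c\int_0^T(T-s+C)\,\dE[w_c(X_s)]\dd s\le(T^2+CT)\psi_c^2.
\]
On the other hand, $\dE[w_c(X_t)]\ge\dP(X_t^0=0)\psi_c$, so that $\dE A\ge(T-C)\psi_c$. Therefore $\dE(A-T\psi_c)^2\le CT\psi_c^2$, which is (ii).
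\end{proof}

\begin{lem}\label{L2}
Let $T\ge1$, and let $[0,T]$ be partitioned into intervals $J$ of equal length $h\le1$. Then
\[
\sum_Jh\,\dE\Bigl[\Bigl(h^{-2}\int_JX_t\dd t\Bigr)^{-q}\Bigr]\le(Cq^2)^q\,Th^\nu.
\]
\end{lem}

\begin{proof}
Let $J=[s,s+h]$ and condition on $X_s=hx$. By \eqref{tc} and scaling, $h^{-2}\int_JX_t\dd t$ stochastically dominates $e^{2b}A$, where $A=\int_0^1Q_t\dd t$ and $Q_0=x$. By \cite[XI, (1.8)]{RY},
\[
\dE\, e^{-\lambda^2A/2}=(\cosh\lambda)^{-\nu}e^{-x\lambda\tanh(\lambda)/2}.
\]
We have $\lambda^{2q-2}e^{-\nu\lambda/2}\le(Cq^2)^q$ and $\lambda\tanh\lambda\ge\min(\lambda,\lambda^2)/2$. Hence
\[
\dE A^{-q}=\frac{2^{1-q}}{\Gamma(q)}\int_0^\infty\lambda^{2q-1}\,\dE\, e^{-\lambda^2A/2}\dd\lambda\le\frac{(Cq^2)^q}{1+x}=(Cq^2)^qw_h(X_s).
\]
We sum over $J$, using $w_h\le1$ for the first interval and Lemma \ref{L1}(i) for the others.
\end{proof}

Let $F_s$ and $f_s$ be the distribution function and the density of the Gamma law with shape $s$ and rate $1$. A \emph{Gamma family} is a process $\xi_s=F_s^{-1}(U)$, $s>0$, where $U$ is uniform on $(0,1)$.

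\begin{lem}\label{L3}
For $s$ in a compact subset of $(0,\infty)$, we have $\|\partial_s\log\xi_s\|_q\le Cq$.
\end{lem}

\begin{proof}
The derivative is $-\partial_sF_s(x)/(xf_s(x))$ at $x=\xi_s$. With $l(y)=\log y-\Gamma'(s)/\Gamma(s)$,
\[
\partial_sF_s(x)=\int_0^xl(y)f_s(y)\dd y=-\int_x^\infty l(y)f_s(y)\dd y.
\]
Use the first expression for $x\le1$ and the second for $x>1$. This gives $|\partial_s\log\xi_s|\le C(1+|\log\xi_s|)$, and $\log\xi_s$ has uniformly exponential tails.
\end{proof}

\section{Proof of the lower bound}

In the first two subsections, $\delta=|a-a'|$ and $\gamma'=1-a'/2$.

\subsection{Coupling of squared Bessel bridges}

For $d\in[2,4]$, a \emph{$d$-excursion} $\ex$ on an interval $I$ is a squared Bessel bridge of dimension $d$ from $0$ to $0$ on $I$, extended by $0$ outside $I$. If $t\in I$ is at distances $u$ and $v$ from the endpoints, then $\ex(t)$ has the law of $\frac{2uv}{u+v}\xi_{d/2}$. In particular,
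\begin{equation}\label{size}
\|\ex(t)\|_q\le Cq\operatorname{dist}(t,I^c).
\end{equation}
Given $\ex(t)$, the two sides are independent. Read from $t$ towards the endpoint at distance $u$, the process $R=\sqrt{\ex}$ is the positive solution of
\begin{equation}\label{bb}
\mathrm{d}R_s=\Bigl(\frac{d-1}{2R_s}-\frac{R_s}{u-s}\Bigr)\dd s+\mathrm{d}B_s,\qquad0\le s<u.
\end{equation}

Let $Q$ be a squared Bessel process of dimension $a\in(0,2)$ started at $0$, and let $(G,H)$ be its excursion interval containing $1$. We use three classical facts, see \cite{PPY}, \cite[Chapter 4]{Pit} and \cite[Section 3]{AP}.
\begin{enumerate}
\item[(F1)] Given the zero set of $Q$, its excursions are independent $(4-a)$-excursions.
\item[(F2)] The pair $(G,H)$ has density $\pi^{-1}\gamma\sin(\pi\gamma)\,g^{\gamma-1}(h-g)^{-\gamma-1}$ on $0<g<1<h$. The \emph{standard bridge} $(Q_{Gt}/G)_{0\le t\le1}$ is independent of $G$ and of the path after $G$.
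\item[(F3)] The excursion intervals of the standard bridge can be generated as follows. Their lengths are $P_j=\omega_j\prod_{i<j}(1-\omega_i)$, $j\ge1$, where the $\omega_j$ are independent with laws $\mathrm{Beta}(1-\gamma,(j+1)\gamma)$. Their left endpoints are $\sum_iP_i\ind_{U_i<U_j}$, where the $U_i$ are independent uniform variables, independent of the lengths.
\end{enumerate}

\begin{lem}\label{L4}
Let $d,d'\in[2,4]$ with $|d-d'|\le\delta$. Let $I,I'$ be intervals of length at most $4$, whose corresponding endpoints differ by at most $\Delta$. A $d$-excursion on $I$ and a $d'$-excursion on $I'$ can be coupled so that
\[
\sup_t\|\ex(t)-\ex'(t)\|_q\le Cq^2(\delta+\Delta).
\]
\end{lem}

\begin{proof}
If $|I|\le8\Delta$, any coupling works by \eqref{size}. Otherwise, let $u=|I|/2$. We start both excursions at the midpoint of $I$, using the same Gamma family. The two scale factors differ by at most $\Delta$, so Lemma \ref{L3} gives
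\[
\|R_0-R_0'\|_q\le Cq^{3/2}\bigl(\delta+\Delta/\sqrt u\bigr).
\]
On each side, we solve \eqref{bb} for $(d,u)$ and for $(d',u')$, where $|u-u'|\le\Delta$, with the same Brownian motion. The two sides use independent Brownian motions. The difference $D=R-R'$ satisfies
\[
\dot D_s=-\Bigl(\frac{d'-1}{2R_sR'_s}+\frac1{u'-s}\Bigr)D_s+\frac{d-d'}{2R_s}-R_s\Bigl(\frac1{u-s}-\frac1{u'-s}\Bigr).
\]
The coefficient of $D_s$ is negative. Hence, for $s<u-2\Delta$,
\begin{equation}\label{D}
|D_s|\le|D_0|+\frac\delta2\int_0^s\frac{\mathrm{d}\tau}{R_\tau}+2\Delta\int_0^s\frac{R_\tau}{(u-\tau)^2}\dd\tau.
\end{equation}
By \eqref{size}, $\|R_\tau\|_q\le C\sqrt{q(u-\tau)}$. Expressing $\int_0^s\mathrm{d}\tau/R_\tau$ from \eqref{bb}, we see that its norm is at most $C\sqrt q$. Therefore
\[
\|D_s\|_q\le Cq^{3/2}\bigl(\delta+\Delta/\sqrt{u-s}\bigr),\qquad\|R_s+R_s'\|_q\le C\sqrt{q(u-s)}.
\]
The Cauchy--Schwarz inequality gives the result at these times. All other times are within $3\Delta$ of both $I^c$ and $(I')^c$, and \eqref{size} applies.
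\end{proof}

\begin{lem}\label{L5}
Standard bridges $Q$ and $Q'$ of dimensions $a$ and $a'$ can be coupled so that
$\dE\int_0^1|Q_t-Q_t'|^q\dd t\le(Cq^3\delta)^q$.
\end{lem}

\begin{proof}
We first couple the lengths in (F3). Take independent Gamma families $\xi^j$ and $\xi^{j,i}$. For $s$ between $\gamma$ and $\gamma'$, set
\[
\omega_j(s)=\frac{\xi^j_{1-s}}{\xi^j_{1-s}+\sum_{i=0}^j\xi_s^{j,i}},\qquad
l_j=|\partial_s\log\xi^j_{1-s}|+\max_{0\le i\le j}|\partial_s\log\xi^{j,i}_s|.
\]
Then $\omega_j(s)$ is $\mathrm{Beta}(1-s,(j+1)s)$, and
\[
|\partial_s\log\omega_j|\le l_j,\qquad|\partial_s\log(1-\omega_j)|\le\omega_jl_j.
\]
Since $\omega_i\sum_{j>i}P_j\le P_i$, it follows that $\sum_j|\partial_sP_j|\le2\sum_jP_jl_j$.

Lemma \ref{L3}, used with the exponent $q+\log(j+1)$, gives $\|l_j\|_q\le C(q+\log j)$. Moreover,
\[
\|\omega_j\|_2\le\frac Cj,\qquad\prod_{i<j}\dE[1-\omega_i]=\prod_{i<j}\Bigl(1-\frac{1-s}{1+is}\Bigr)\le Cj^{1-1/s}.
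\]
By Jensen's inequality, independence and the Cauchy--Schwarz inequality,
\[
\dE\Bigl(\sum_jP_jl_j\Bigr)^q\le\sum_j\dE[P_jl_j^q]\le\sum_jj^{-1/s}\bigl(C(q+\log j)\bigr)^q\le(Cq)^q,
\]
because $s$ stays away from $1$. Integrating in $s$, we find that $\Delta=\sum_j|P_j(\gamma)-P_j(\gamma')|$ satisfies $\|\Delta\|_q\le Cq\delta$.

Order both families of intervals with the same variables $U_j$. The corresponding endpoints of the $j$-th intervals then differ by at most $\Delta$. Given the intervals, draw independent pairs $(\ex_j,\ex_j')$ from Lemma \ref{L4}, with dimensions $4-a$ and $4-a'$. By (F1) and (F3), $Q=\sum\ex_j$ and $Q'=\sum\ex_j'$ are standard bridges. At any time, at most two of the differences $\ex_j-\ex'_j$ are nonzero. The conditional expectation of $\int_0^1|Q_t-Q_t'|^q\dd t$ is thus at most
\[
2^q\sum_j\bigl(P_j(\gamma)+P_j(\gamma')\bigr)\bigl(Cq^2(\delta+\Delta)\bigr)^q.
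\]
Each family of lengths sums to $1$, and the result follows.
\end{proof}

\subsection{Coupling of the volatilities}

We call the path $(Q_t)_{t\le H}$ a \emph{cycle}. Its \emph{skeleton} $\cS$ consists of $(G,H)$ and, when $H-G>4$, of the path on $[G+1,H-1]$. The next lemma says that the skeleton carries only finite information on $a$, while the remaining information can be erased by a small displacement.

\begin{lem}\label{L6}
{\rm(i)} The relative entropy of the law of $\cS$ in dimension $a$, with respect to its law in dimension $a'$, is at most $C\delta^2$.

{\rm(ii)} A cycle $Q$ of dimension $a$ can be coupled with a path $Q^*$ having the same skeleton, whose conditional law given $\cS$ is that of a cycle of dimension $a'$, so that
$\dE\int_0^H|Q_t-Q^*_t|^q\dd t\le(Cq^3\delta)^q$.
\end{lem}

\begin{proof}
(i) We use the chain rule. The densities in (F2) form an exponential family in $\gamma\in(0,1)$, so $(G,H)$ contributes at most $C\delta^2$. Now condition on $(G,H)$, with $\ell=H-G>4$. The two laws of $Q_{G+1}$ are Gamma laws with the same scale and with shapes $1+\gamma$ and $1+\gamma'$. They contribute at most $C\delta^2$. By \eqref{bb} and Girsanov's theorem, the rest of the skeleton contributes
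\[
\frac{\delta^2}8\int_1^{\ell-1}\dE[Q_{G+t}^{-1}\mid G,H]\dd t
=\frac{\delta^2}{16\gamma}\int_1^{\ell-1}\Bigl(\frac1t+\frac1{\ell-t}\Bigr)\dd t\le C\delta^2\log H.
\]
Finally, $\dE\log H\le C$ by (F2).

(ii) Given $\cS$, the missing pieces are independent, and we couple them separately. On $[0,G]$, we use Lemma \ref{L5} scaled by $G\le1$. If $\ell\le4$, we use Lemma \ref{L4} on $[G,H]$ with $\Delta=0$.

If $\ell>4$, two pieces of length $1$ remain. On each of them, we solve \eqref{bb} in both dimensions, with the starting point prescribed by $\cS$ and the same Brownian motion. Then \eqref{D} holds with $D_0=\Delta=0$. Given $(G,H)$, the process $R^2$ is part of a $(4-a)$-excursion, so \eqref{size} still applies to it. As before, $\|D_s\|_q\le C\sqrt q\,\delta$. Since $|Q-Q^*|\le|D|(2R+|D|)$, the result follows.
\end{proof}

For a process $F$ on $[0,T]$, we write
\[
\nrm F_q=\Bigl(\frac1{Nc}\,\dE\int_0^T|F_t|^q\dd t\Bigr)^{1/q}.
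\]

\begin{prop}\label{P1}
Let $T\ge1$ and $0<c\le1$. There are a coupling of the volatilities $X$ and $X'$ with parameters $(a,b)$ and $(a',b)$, and an event $\cE_1$, such that
\[
\dP(\cE_1^c)\le C\delta\sqrt N,\qquad\nrm{\ind_{\cE_1}(X-X')}_q\le Cq^3\delta c.
\]
\end{prop}

\begin{proof}
We may assume that $x_0=0$, since the same independent process $X^0$ can be added to both volatilities.

Take independent copies $(Q^j,Q^{*j})$ of the pair in Lemma \ref{L6}, with skeletons $\cS_j$ and lengths $H_j$. Put $\tau_j=\phi^{-1}(cH_j)$. By \eqref{tc} and scaling,
\[
c\,e^{bt}Q^j_{\phi(t)/c},\qquad0\le t\le\tau_j,
\]
is a volatility process started at $0$ and stopped at its first zero after $\phi^{-1}(c)$. By the strong Markov property, the concatenation $X$ of these paths has the required law. Let $X^*$ be built from the $Q^{*j}$ in the same way.

Let $\cK$ be the first index with $\tau_1+\dots+\tau_\cK\ge T$. It is a bounded stopping time for $(\cS_j)$. By (F2),
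\[
\dP\bigl(\tau_j\ge\phi^{-1}(1)\bigr)=\dP(H\ge1/c)\ge c^\gamma/C.
\]
At most $CT$ such cycles are needed to cover $[0,T]$, so $\dE\cK\le CN$. Since $e^{bt}\le1$ and $\phi'\ge1$, Wald's identity gives
\[
\dE\int_0^T|X_t-X_t^*|^q\dd t\le\dE[\cK]\,c^{q+1}(Cq^3\delta)^q\le Nc\,(Cq^3\delta c)^q.
\]

The law of $X^*$ on $[0,T]$ is the image of the law of $(\cS_1,\dots,\cS_\cK)$ by a Markov kernel. The same kernel, applied to skeletons of dimension $a'$, gives the law required for $X'$. By the chain rule and Lemma \ref{L6}(i), the relative entropy between the two stopped sequences of skeletons is at most $C\delta^2\dE\cK$. By Pinsker's inequality, we can therefore construct $X'$ so that $\cE_1=\{X'=X^*\text{ on }[0,T]\}$ satisfies $\dP(\cE_1^c)\le C\delta\sqrt N$.
\end{proof}

\subsection{Coupling of the prices}

The price reveals the volatility through its fluctuations, so it has to be modified too. Let $V=(Y-\rho X)/\sqrt{1-\rho^2}$. Then
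\[
\mathrm{d}V_t=(\bar\alpha+\bar\beta X_t)\dd t+2\sqrt{X_t}\dd W_t,\qquad
(\bar\alpha,\bar\beta)=\frac{(\alpha-\rho a,\ \beta-\rho b)}{\sqrt{1-\rho^2}}.
\]
Given $X$, the process $V$ has independent Gaussian increments, with variance measure $\mu(\mathrm{d}t)=4X_t\dd t$. For an interval $J$, put $\lambda_J(t)=\mu(J\cap[0,t])/\mu(J)$.

In this subsection, we use the parameters $(a,b,\bar\alpha,\bar\beta)$, and constants do not depend on $\bar\alpha$. We assume that $T\ge1$, $0<c\le1$ and that $T/c$ is an integer. We cut $[0,T]$ into \emph{blocks} of length $c$.

\begin{prop}\label{P2}
Suppose that $Z$ and $Z'$ have the same $(b,\bar\alpha,\bar\beta)$, and let $\delta=|a-a'|$. There are a coupling and an event $\cE$ such that
\[
\dP(\cE^c)\le C\delta\sqrt N,\qquad\nrm{\ind_\cE(Z-Z')}_q\le Cq^5\delta c.
\]
\end{prop}

\begin{proof}
We build $V$ and $V'$ conditionally on the triple $(X,X',\ind_{\cE_1})$ of Proposition \ref{P1}. Let $J$ range over the blocks and their dyadic subintervals, and let $J_-,J_+$ be the left and right halves of $J$. Set
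\[
\sigma_J^2=\frac{\mu(J_-)\mu(J_+)}{\mu(J)},\qquad s_J=\sigma_J(\lambda_{J_-}-\lambda_{J_+}).
\]
On a block $I=[t_0,t_0+c]$, L\'evy's midpoint construction with the clock $\mu$ reads
\begin{equation}\label{levy}
V_t=V_{t_0}+\bar\alpha(t-t_0)+\lambda_I(t)\,\Xi_I+\sum_{J\subset I}s_J(t)\,\zeta_J.
\end{equation}
Here the $\zeta_J$ are standard Gaussian, $\Xi_I$ has law $\mathcal N(\bar\beta\mu(I)/4,\mu(I))$, and all these variables are conditionally independent. Define $V^*$ by \eqref{levy} with the same $\Xi_I$ and $\zeta_J$, but with the functions $\lambda'_I$ and $s_J'$ computed from $X'$. Then $V^*=V$ at the ends of the blocks.

\emph{Distance between $V$ and $V^*$.} Let $m_J=\min(\mu(J_-),\mu(J_+))$ and $\Delta_J=4\int_J|X_t-X_t'|\dd t$. Define
\[
D_t=\sup_{J\ni t}\frac{\Delta_J}{|J|},\qquad\Sigma_t=\sum_{J\ni t}\frac{|J|^2}{m_J}.
\]
We apply the dyadic maximal inequality and Proposition \ref{P1} to $D$, and Lemma \ref{L2} to each generation of $\Sigma$. This yields
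\begin{equation}\label{DS}
\nrm{\ind_{\cE_1}D}_{2q}\le Cq^3\delta c,\qquad\nrm\Sigma_q\le\sum_{j\ge0}Cq^2\,2^{-j\nu/q}\le Cq^3.
\end{equation}

For every $J$, we have $|\lambda_J-\lambda_J'|\le2\Delta_J/\mu(J)$. Also $m_J/2\le\sigma_J^2\le m_J$ and $|\sigma_J^2-(\sigma'_J)^2|\le\Delta_J$. Hence
\[
|s_J-s_J'|\le C\Delta_J/\sqrt{m_J},
\]
and both functions vanish outside $J$. For $t\in I$, the variable $V_t-V_t^*$ is therefore conditionally Gaussian, with mean at most $C\Delta_I$ in absolute value and variance at most $CD_t^2\Sigma_t$. We use Jensen's inequality for the mean and the Cauchy--Schwarz inequality for the centered part. By \eqref{DS},
\[
\nrm{\ind_{\cE_1}(V-V^*)}_q\le C\nrm{\ind_{\cE_1}(X-X')}_q+C\sqrt q\,\nrm{\ind_{\cE_1}D}_{2q}\,\nrm\Sigma_q^{1/2}\le Cq^5\delta c.
\]

\emph{Law of $V^*$.} The conditional law of $V^*$ would be the one required for $V'$ if each $\Xi_I$ had law $\mathcal N(\bar\beta\mu'(I)/4,\mu'(I))$. The Hellinger distance $\mathcal H$ between these two Gaussian product laws satisfies
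\[
\mathcal H^2\le C\sum_I\Delta_I^2\Bigl(\frac1{\mu(I)}+\frac1{\mu(I)^2}\Bigr)\le\frac C{c^3}\int_0^TD_t^2(\Sigma_t+\Sigma_t^2)\dd t,
\]
because $\Delta_I\le cD_t$ and $1/\mu(I)\le\Sigma_t/c^2$ for $t\in I$. By \eqref{DS} and the Cauchy--Schwarz inequality,
\[
\dE[\ind_{\cE_1}\mathcal H^2]\le Cc^{-3}\,Nc\,(\delta c)^2=CN\delta^2.
\]
A conditional maximal coupling gives $V'$ with the required law and with $\dP(\cE_1\cap\{V'\ne V^*\})\le C\delta\sqrt N$. We take $\cE=\cE_1\cap\{V'=V^*\}$.
\end{proof}

\begin{prop}\label{P3}
Suppose that $Z$ and $Z'$ have the same $(a,b,\bar\beta)$, and let $\delta=|\bar\alpha-\bar\alpha'|$. There are a coupling and an event $\cE$ such that
\[
\dP(\cE^c)\le C\delta\sqrt N,\qquad\ind_\cE|Z-Z'|\le\delta c,\qquad\nrm{\ind_\cE(Z-Z')}_q\le C\delta c.
\]
\end{prop}

\begin{proof}
Take $X'=X$, and call a block \emph{low} if $X$ visits $[0,c]$ during it. If $\tau$ is the first such visit and $0\le s\le c$, the conditional mean of $X_{\tau+s}$ is at most $3c$. By Jensen's inequality, the conditional mean of $\int_\tau^{\tau+c}w_c(X_t)\dd t$ is at least $c/4$. By Lemma \ref{L1}(i), the expected total length of the low blocks is thus at most
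\[
8\,\dE\int_0^{T+c}w_c(X_t)\dd t\le CNc.
\]

On a low block $I=[t_0,t_0+c]$, set
\[
V_t^*=V_t+(\bar\alpha'-\bar\alpha)\bigl(t-t_0-c\lambda_I(t)\bigr).
\]
Set $V^*=V$ elsewhere. Then $|V^*-V|\le\delta c$ and $\nrm{V^*-V}_q\le C\delta c$. By the Cameron--Martin formula, given $X$, the relative entropy of the law of $V^*$ with respect to the law required for $V'$ is
\[
\frac{\delta^2}2\Bigl(\sum_{I\text{ low}}\frac{c^2}{\mu(I)}+\sum_{I\text{ not low}}\int_I\frac{\mathrm{d}t}{4X_t}\Bigr).
\]
The first sum has mean at most $CN$ by Lemma \ref{L2}. So does the second by Lemma \ref{L1}(i), since $1/x\le2w_c(x)/c$ for $x>c$. We conclude with Pinsker's inequality and a conditional maximal coupling.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $Z^\circ$ have parameters $(a,b,\bar\alpha',\bar\beta)$, and note that $|\bar\alpha-\bar\alpha'|\le Ckr$. We couple $Z$ with $Z^\circ$ by Proposition \ref{P3}, and $Z^\circ$ with $Z'$ by Proposition \ref{P2}, and we glue the two couplings along $Z^\circ$. It suffices to show that each difference has norm larger than $\ve/2$ with probability at most $\eta/2$.

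Choose $c\in[c_*/2,c_*]$ such that $T/c$ is an integer. By \eqref{bal}, $N\le2r^{-2}$, so that $\dP(\cE^c)\le Ck$ in both couplings. If $p<\infty$, each difference $F$ satisfies
\[
\bigl(\dE[\ind_\cE\|F\|_{p,T}^p]\bigr)^{1/p}=c^{\nu/p}\nrm{\ind_\cE F}_p\le Cp^5krc_*^{1+\nu/p}=Cp^5k\ve.
\]
Markov's inequality gives \eqref{close} for small $k$.

Now let $p=\infty$, so that $\ve=rc_*$. The first coupling already gives $|Z-Z^\circ|\le Ck\ve$ on its event $\cE$. For the second one, put $q=\log(e/r)$ and use instead a block length $c\in[c_*/(2q^3),c_*/q^3]$. Since $|a-a'|\le krq^{-2}$, we still have $\dP(\cE^c)\le Ck$. By \eqref{bal}, $T\le e^{2q}$ and $1/\ve\le e^{Cq}$. Thus $F=Z^\circ-Z'$ satisfies
\begin{equation}\label{Lq}
\Bigl(\dE\Bigl[\ind_\cE\int_0^T|F_t|^q\dd t\Bigr]\Bigr)^{1/q}\le CT^{1/q}\,q^5\,krq^{-2}\,c_*q^{-3}\le Ck\ve.
\end{equation}

The moments of the volatilities are bounded in time, so $\dE|F_t-F_s|^8\le C|t-s|^4$ for $|t-s|\le1$. By Kolmogorov's criterion and a union bound, with probability at least $1-\eta/4$,
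\[
|F_t-F_s|\le\Lambda|t-s|^{1/4}\quad\text{for all }s,t\le T\text{ with }|t-s|\le1,
\]
where $\Lambda=CT/\eta\ge1$. Suppose in addition that $\sup|F|>\ve/2$. Then $|F|\ge\ve/4$ on an interval of length $(\ve/4\Lambda)^4$, so that
\[
\Bigl(\int_0^T|F_t|^q\dd t\Bigr)^{1/q}\ge\frac\ve4\Bigl(\frac\ve{4\Lambda}\Bigr)^{4/q}\ge\frac{\eta^4\ve}C.
\]
By \eqref{Lq}, this happens on $\cE$ with probability at most $Ck\eta^{-4}$. Again \eqref{close} follows for small $k$.

Finally, under $\theta'$, let $\wt Z=Z'$. Under $\theta$, let $\wt Z=Z'$ on the event in \eqref{close}, and $\wt Z=Z$ otherwise. Both choices satisfy \eqref{obs}. On that event, an estimator of $a$ takes the same value in both cases, and this value is at distance at least $|a-a'|/2$ from $a$ or from $a'$. The two error probabilities therefore sum to at least $1-\eta$. The argument for $\alpha$ is the same.
\end{proof}

\section{Proof of the upper bound}

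\begin{proof}[Proof of Theorem \ref{T2}]
It suffices to prove the corresponding $O_\dP$ bounds along an arbitrary sequence of admissible $(T,\ve,c,\theta)$ and of laws in $\cP_\theta$, with $T\to\infty$. Constants may now depend on $p$ and $K$. Put $S=T-c$ and $\varrho=N^{-1/2}=c^{\gamma/2}T^{-1/2}$. Since $c\ge c_*/K$,
\begin{equation}\label{small}
\ve c^{-1-\nu/p}=(c_*/c)^{\kappa/4}\varrho\le K^2\varrho.
\end{equation}

\emph{Residuals.} Let $(\mathcal F_t)$ be the filtration of $Z$. Let $F$ stand for $X$ or $Y$, with drift $u_0+v_0X$ and martingale part $M$. With $\varphi=(e^{bc}-1)/(bc)$, we get from \eqref{heston} that
\begin{equation}\label{uv}
\dE[\nabla F_t\mid\mathcal F_t]=u+vX_t,\qquad(u,v)=(u_0,v_0)+v_0\,\frac{\varphi-1}b\,(a,b).
\end{equation}
Define
\begin{align*}
n_t&=\nabla F_t-u-vX_t,& w_t&=w_c(X_t),\\
\wt n_t&=\nabla\wt F_t-u-v\wt X_t,& \wt w_t&=w_c(\wt X_t).
\end{align*}
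Then
\[
n_t=\nabla M_t+\frac{2v_0}c\int_t^{t+c}\int_t^se^{b(s-\tau)}\sqrt{X_\tau}\dd B_\tau\dd s.
\]
For $t\le s\le t+c$, \eqref{tc} gives $\dE[X_s^q\mid\mathcal F_t]\le C_q(X_t+c)^q$. By the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{mom}
\dE[|n_t|^q\mid\mathcal F_t]\le C_q\,w_t^{-q/2},\qquad q\ge2.
\end{equation}

Let $m(\mathrm{d}t)=\mathrm{d}t/(Nc)$ on $[0,S]$, and let $|\cdot|_q$ be the norm of $L^q(m)$. Since $\wt w\wt X=c(1-\wt w)$, the normal equations for the minimizer $(\check u,\check v)$ associated with $F$ are equivalent to
\begin{equation}\label{normal}
\begin{pmatrix}g_1&g_2\\1&g_3\end{pmatrix}
\begin{pmatrix}\check u-u\\ \check v-v\end{pmatrix}
=\begin{pmatrix}\int\wt w\,\wt n\dd m\\[2pt] S^{-1}\int_0^S\wt n_t\dd t\end{pmatrix},
\end{equation}
where
\[
g_1=\int\wt w\dd m,\qquad g_2=\frac STc^\gamma-cg_1\in[0,c^\gamma],\qquad g_3=\frac1S\int_0^S\wt X_t\dd t.
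\]

\emph{First equation.} Let $E_t=(|\wt Z_t-Z_t|+|\wt Z_{t+c}-Z_{t+c}|)/c$. By \eqref{obs} and \eqref{small}, $|E|_p\le C\varrho$. We have the pathwise bounds
\[
|\wt n-n|\le CE,\qquad|\wt w-w|\le E\,w\,\wt w,\qquad\wt w\le2w+\ind_{E>1/2}.
\]
Since $\varrho\to0$, we have $m(E>1/2)\to0$. By Lemma \ref{L1}(i), $|\wt w|_q=O_\dP(1)$ for $1\le q<\infty$. By the same lemma and \eqref{mom}, $|w(1+|n|)|_q=O_\dP(1)$ for $2\le q<\infty$. With $p'<\infty$ conjugate to $p$, H\"older's inequality gives
\begin{multline}\label{pert}
\int\bigl(|\wt w\wt n-wn|+|\wt w-w|\bigr)\dd m\\
\le C|E|_p\Bigl(|\wt w|_{p'}+|\wt w|_{2p'}\bigl|w(1+|n|)\bigr|_{2p'}\Bigr)=O_\dP(\varrho).
\end{multline}
The variables $w_sn_s$ and $w_tn_t$ are orthogonal when $|t-s|\ge c$. Hence, by \eqref{mom},
\[
\dE\Bigl(\int wn\dd m\Bigr)^2\le\frac{Cc}{(Nc)^2}\int_0^S\dE[w_t]\dd t\le\frac CN.
\]
The first right-hand side in \eqref{normal} is therefore $O_\dP(\varrho)$.

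\emph{Second equation.} By \eqref{heston},
\begin{equation}\label{mean}
\int_0^S(a+bX_t)\dd t=X_S-x_0-2\int_0^S\sqrt{X_t}\dd B_t=O_\dP(\sqrt T).
\end{equation}
For any continuous $f$, we have $\int_0^S\nabla f=c^{-1}(\int_S^Tf-\int_0^cf)$. With $f=\wt F-F$, H\"older's inequality and \eqref{small} give
\[
\frac1S\Bigl|\int_0^S(\wt n_t-n_t)\dd t\Bigr|\le\frac{2\ve(T/c)^{1/p}}S+C\ve\le C\varrho.
\]
With $f=F$, we get $\int_0^S\nabla F=F_S-F_0+O_\dP(1)$. Since $|\varphi-1|\le Cc$, \eqref{uv} and \eqref{mean} then give $\int_0^Sn_t\dd t=M_S+O_\dP(1+c\sqrt T)$. The second right-hand side in \eqref{normal} is thus
\[
M_S/S+O_\dP(\varrho+T^{-1})=O_\dP(T^{-1/2}).
\]

\emph{Solution of the system.} By \eqref{mean} and \eqref{obs}, $g_3=a/|b|+O_\dP(T^{-1/2})$. By \eqref{pert} and Lemma \ref{L1}(ii), $g_1=c^{-\nu}\psi_c+o_\dP(1)$. The determinant in \eqref{normal} is therefore
\[
c^{-\nu}\bigl(\psi_c(a/|b|+c)-c\bigr)+o_\dP(1),
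\]
whose main term is bounded away from zero by Lemma \ref{L1}(iii). Since $g_2\le c^\gamma$, Cramer's rule gives
\[
\check u-u=O_\dP(\varrho+c^\gamma T^{-1/2})=O_\dP(\varrho).
\]
The second equation then yields
\begin{equation}\label{slope}
\check v-v=\frac{|b|}a\,\frac{M_S}S+O_\dP(\varrho+T^{-1}).
\end{equation}

\emph{Correction for the lag.} Let $\theta_c=(\varphi a,\varphi b,\alpha+a\beta(\varphi-1)/b,\varphi\beta)$ collect the coefficients in \eqref{uv}. With $z=c\varphi b=e^{bc}-1$, we have $1/\varphi=1+z\chi(z)$. It follows that the map $\check\theta\mapsto\wh\theta$ in \eqref{est} sends $\theta_c$ to $\theta$. Since $1+z\ge e^b$, this map differs from the identity by a $Cc$-Lipschitz function on a ball of fixed radius around $\theta_c$. Hence
\[
\wh\theta-\theta=\check\theta-\theta_c+O_\dP(cT^{-1/2}).
\]
As $cT^{-1/2}\le\varrho$, this proves \eqref{up}.

If $\theta$ is fixed and $c\to0$, then $\sqrt T\varrho\to0$. By \eqref{mean}, the bracket of the martingale part of $Z$ at time $S$, divided by $S$, converges in probability to $\frac{4a}{|b|}\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$. The convergence \eqref{clt} follows from \eqref{slope} and the central limit theorem for martingales.
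\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} D. Aldous and J. Pitman. Two recursive decompositions of Brownian bridge related to the asymptotics of random mappings. arXiv:math/0402399.

\bibitem{BP} M. Barczy and G. Pap. Asymptotic properties of maximum likelihood estimators for Heston models based on continuous time observations. arXiv:1310.4783.

\bibitem{BPS} M. Barczy, G. Pap and T. T. Szab\'o. Parameter estimation for the subcritical Heston model based on discrete time observations. arXiv:1403.0527.

\bibitem{CD} P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

\bibitem{DFM} J. Diehl, P. Friz and H. Mai. Pathwise stability of likelihood estimators for diffusions via rough paths. \emph{Ann. Appl. Probab.} 26 (2016), 2169--2192.

\bibitem{dRdC} M. du Roy de Chaumaray. Weighted least squares estimation for the subcritical Heston process. arXiv:1509.09167.

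\bibitem{HMS} M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149 (2011), 223--259.

\bibitem{H} S. L. Heston. A closed-form solution for options with stochastic volatility with applications to bond and currency options. \emph{Rev. Financ. Stud.} 6 (1993), 327--343.

\bibitem{Lu} Y. Lu. Drift inference for unit-root Galton--Watson processes with immigration. arXiv:2609.17999.

\bibitem{Ning} B. Ning. Local asymptotic normality for Cox--Ingersoll--Ross drift parameters under high-frequency sampling and the strict Feller condition. arXiv:2611.19479.

\bibitem{Ov} L. Overbeck. Estimation for continuous branching processes. \emph{Scand. J. Statist.} 25 (1998), 111--126.

\bibitem{PPY} M. Perman, J. Pitman and M. Yor. Size-biased sampling of Poisson point processes and excursions. \emph{Probab. Theory Related Fields} 92 (1992), 21--39.

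\bibitem{Pit} J. Pitman. \emph{Combinatorial Stochastic Processes}. Lecture Notes in Math. 1875, Springer, 2006.

\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}, third edition. Springer, 1999.

\bibitem{WW} C. Z. Wei and J. Winnicki. Estimation of the means in the branching process with immigration. \emph{Ann. Statist.} 18 (1990), 1757--1773.

\end{thebibliography}
\end{document}
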